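# Optimal Accuracy of Band Width Selection for High Dimensional Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qiu and Chen (2015) choose the band width of the banding covariance estimator by minimizing an estimate of its Frobenius risk, and prove that the choice is ratio consistent. We strengthen their theorem to a finite sample inequality. It needs four moments, no decay condition, no relation between the sample size n and the dimension p, and no restriction of the search range. A local minimax lower bound matches the inequality when the average squared correlation decreases with the lag and more than four moments exist. If this average decays like $q^{-\beta}$ at lag q, the selector is within one unit of its target when $p/n^{2/\beta}\to\infty$. When $p/n^{2/\beta}\to0$, the optimal error has order $(n^{2/\beta}/p)^{1/3}$, and for stationary covariances we obtain a Chernoff limit. A kurtosis correction extends the inequality to the minimizer of the exact risk.

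*Key Words and Phrases:* Banding estimator; Cube root asymptotics; Local minimax bound; Ratio consistency; U-statistics.

## 1 Introduction

When many ordered variables are recorded on few subjects, the sample covariance $S_n$ is a poor estimator of the covariance matrix Σ. Bickel and Levina (2008) improved on it with the banding estimator $B_k(S_n)$, which keeps the entries within distance k of the diagonal. Cai, Zhang and Zhou (2010) derived minimax rates using a tapered version. In both methods the best k depends on Σ and must be learned from the data.

Qiu and Chen (2015), abbreviated QC below, estimated the leading part of the Frobenius risk by U-statistics and minimized it. Their Theorem 1 states that the ratio of the empirical minimizer $\hat k_B$ to the population minimizer $\tilde k_B$ tends to one. It assumes $n=O(p)$, a bandable class, and a search range determined by Σ. For the range $[0,n]$ they require $n=O(p^{1/3})$. Their Theorem 2 bounds the probability that the error exceeds a fixed integer.

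For Gaussian data, Li and Zou (2016) analyzed the related SURE selector of Yi and Zou (2013). With $n\le p$ and $\log p=o(n)$, they showed that it attains the minimax Frobenius rate, and that under geometric decay it falls within $\log n$ of the oracle band width. Qiu and Chen (2012) treated exactly banded matrices. Huang, Ing and Tsay (2026) recently gave a selector that attains the minimax rate for Σ in the spectral norm. To our knowledge, the optimal accuracy for estimating the risk minimizing band width itself has not been determined.

In this paper we determine that accuracy and show that the QC selector attains it. Our main inequality contains Theorem 1 of QC and replaces the bound $o(n^{2\gamma-1}/p)$ in their Theorem 2 by $O(n^{2\gamma-2}/p)$. Under polynomial decay, their result gives an error of at most one when p is at least of order $n^{1+2/\beta}$. We show that the threshold is $n^{2/\beta}$, and we find the optimal rate and the limit law below it.

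Hall and Marron (1987) asked such questions for kernel density estimation. For series density estimators, Maillard (2021) approximated the cross-validation criterion near its minimum by a convex function plus a time-changed Brownian motion. The same picture appears here. We also use the peeling and argmin arguments of cube root asymptotics (Kim and Pollard, 1990), and a two-point benchmark in the spirit of Donoho and Liu (1991).

Section 2 gives the assumptions, and Section 3 describes the risk near its minimum. The main inequality is in Section 4, its optimality in Section 5, and the limit law in Section 6. Section 7 treats the exact risk, and Section 8 discusses limitations. Proofs are in the Appendix.

## 2 Model and Assumptions

Let $X_1,\dots,X_n$ be independent and identically distributed (IID) in $\mathbb R^p$ with covariance $\Sigma=(\sigma_{ll'})$, where $n\ge4$ and $p\ge2$. The sample covariance has divisor n.

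**Assumption 1.** *$X_i=\Gamma Z_i+\mu$, where Γ is $p\times m$ with $m\le\infty$ and $\Gamma\Gamma'=\Sigma$. The $Z_i$ are IID and have independent coordinates with mean zero, variance one and $\mathrm E|Z_{1h}|^{2r}\le C_0$, for a fixed $r\ge2$.*

**Assumption 2.** *$\lambda_{\max}(\Sigma)\le\nu$ and $\min_l\sigma_{ll}\ge\nu^{-1}$.*

The model and covariance class of QC satisfy these assumptions with $r=2$. We write $\gamma_h$ for the hth column of Γ and $\Delta_h=\mathrm EZ_{1h}^4-3$. The Euclidean and $\ell_1$ norms of a vector are $|\cdot|$ and $|\cdot|_1$. The spectral and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$, and $\|\cdot\|_r$ is the $L^r$ norm of a random variable. Positive constants c and C depend only on r, $C_0$, ν and any fixed parameters in the statement at hand. For $x\ge1$, put

$$L(x)=\begin{cases}1,&r>2,\\ \log_2^2(2x),&r=2,\end{cases}\qquad\text{and}\qquad \varepsilon_n=\Big\{\frac{\log^2(np)}{np}\Big\}^{r/2}.$$

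## 3 Underlying Band Width

For a lag $0\le q<p$, define

$$H(q)=\sum_{l=1}^{p-q}\sigma_{l,l+q}^2,\qquad g(q)=\sum_{l=1}^{p-q}\sigma_{ll}\sigma_{l+q,l+q},\qquad \kappa(q)=\sum_{l=1}^{p-q}\sum_h\Delta_h\Gamma_{lh}^2\Gamma_{l+q,h}^2 .$$

The ratio $\rho(q)=H(q)/g(q)$ is a weighted average of the squared correlations at lag q. For a set I of lags, $H(I)$ and $g(I)$ denote sums over I.

The $(l,l')$ entry of $S_n$ has mean squared error

$$\frac{\sigma_{ll'}^2}{n}+\frac{n-1}{n^2}\sigma_{ll}\sigma_{l'l'}+\frac{(n-1)^2}{n^3}\sum_h\Delta_h\Gamma_{lh}^2\Gamma_{l'h}^2 .$$

Hence, as in (3.2) of QC, $p^{-1}\mathrm E\|B_k(S_n)-\Sigma\|_F^2$ equals $(1-n^{-1})M_n^*(k)$ plus a term free of k, where

$$M_n(k)=\frac2p\sum_{q>k}H(q)+\frac1{np}\Big\{g(0)+2\sum_{q=1}^kg(q)\Big\},\qquad M_n^*(k)=M_n(k)+\frac{2(n-1)}{n^2p}\sum_{q=1}^k\kappa(q).\tag{3.1}$$

Let $\tilde k_B$ and $k_B$ be the smallest minimizers of $M_n$ and $M_n^*$ on $\{0,\dots,p-1\}$. They coincide for Gaussian data. Since $|\gamma_h|^2\le\nu$ and $\sum_h|\gamma_h|^2\le\nu p$,

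$$\sum_h|\gamma_h|^4\le\nu^2p,\qquad \sum_q|\kappa(q)|\le Cp,\qquad n|M_n^*(k)-M_n(k)|\le C.\tag{3.2}$$

Let $I_k$ be the set of lags q with $\min(k,\tilde k_B)<q\le\max(k,\tilde k_B)$, so that $|I_k|=|k-\tilde k_B|$. Our results are stated through the scaled excess risk

$$D(k)=n\{M_n(k)-M_n(\tilde k_B)\}=\operatorname{sgn}(k-\tilde k_B)\,\frac2p\{g(I_k)-nH(I_k)\}.\tag{3.3}$$

The noise in estimating $D(k)$ is governed by $u(k)=|I_k|+nH(I_k)/p$.

**Lemma 1.** *Under Assumption 2:*

*(i) $u(k)\le2\nu^2|I_k|+D(k)$.*

*(ii) $\tilde k_B\le2\nu^4n$, and $D(k)\ge k/(2\nu^2)$ for $k\ge4\nu^4n$.*

*(iii) For integers $0\le a<b<p$ with $a\le3p/4$, $g((a,b])\ge p(b-a)/(8\nu^2)$.*

*(iv) If ρ is nonincreasing and $\tilde k_B\le p/2$, then $D(k)/|I_k|\ge D(j)/(8\nu^4|I_j|)$ whenever $\emptyset\ne I_j\subset I_k$.*

Part (i) says that a band width whose criterion is very noisy must be far from $\tilde k_B$ or have a large excess risk. This is why no decay condition will be needed. The two standard forms of decay serve as examples.

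**Proposition 1.** *Let Assumption 2 hold and $1\le\tilde k_B<p/2$.*

*(i) (Exponential decay.) If $\rho(q+1)\le\rho(q)/\theta$ for $q\ge1$ and some $\theta>1$, then $D(k)\ge c|I_k|$ for $|I_k|\ge2$.*

*(ii) (Polynomial decay.) Suppose that, on $q\ge1$, $q\rho(q)$ is nonincreasing and $q^\beta\rho(q)$ is nondecreasing for some $\beta>1$. Then $D(k)\ge c|I_k|\min(1,|I_k|/\tilde k_B)$ for $|I_k|\ge2$, and $D(\tilde k_B+d)\le Cd^2/\tilde k_B$ for $1\le d\le\tilde k_B$.*

Part (ii) includes $\rho(q)=\rho_0q^{-\beta}$, for which $\tilde k_B\asymp n^{1/\beta}$.

## 4 Accuracy of the Band Width Estimator

Put $Y_{ij}=(X_i-X_j)/\sqrt2$. Let $\hat H(q)$ and $\hat g(q)$ be the averages, over distinct $i,j,s,t$, of

$$\sum_{l=1}^{p-q}Y_{ij,l}Y_{ij,l+q}Y_{st,l}Y_{st,l+q}\qquad\text{and}\qquad\sum_{l=1}^{p-q}Y_{ij,l}^2Y_{st,l+q}^2 .\tag{4.1}$$

Expanding the products shows that these are the unbiased statistics $(p-q)\hat h(q)$ and $\hat g(q)$ of QC. Substituting them in $M_n$ gives their criterion $\hat M_n$. Let $\hat k_B$ be any minimizer of $\hat M_n$ over a set $\mathcal K\subset\{0,\dots,p-1\}$ that contains $\tilde k_B$. The full range is always admissible, and we use it from Section 5 on.

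**Theorem 1.** *Under Assumptions 1 and 2, for all $d\ge1$ and $0<\eta\le1$,*

$$P\big\{D(\hat k_B)\ge\eta\max(|\hat k_B-\tilde k_B|,d)\big\}\le C\Big\{\frac{L(d)}{p\,d\,\eta^2}\Big\}^{r/2}+C\varepsilon_n.\tag{4.2}$$

*The term $\varepsilon_n$ can be omitted if $\mathcal K\subset[0,n]$. In particular, if $D(k)\ge\eta|I_k|$ whenever $|I_k|\ge d$, the right side bounds $P(|\hat k_B-\tilde k_B|\ge d)$.*

To compare with QC, recall their separation condition (3.6): for each $\delta>0$ there is a $c_\delta>0$ such that, for large n,

$$D(k)\ge c_\delta\tilde k_B\quad\text{whenever }|k-\tilde k_B|>\delta\tilde k_B.\tag{4.3}$$

They also use two reference lags. The first, $k_{a,n}$, is the largest k such that $nH(q)\ge2(p-q)\max_l\sigma_{ll}^2$ for all $q\le k$. The second, $k_{b,n}$, is the largest q with $2nH(q)>(p-q)\min_l\sigma_{ll}^2$. By their Lemma 2, in their class $k_{a,n}\le\tilde k_B\le k_{b,n}$, $k_{a,n}\to\infty$ and $k_{b,n}=o(n)$. Their Theorem 1 further assumes $k_{b,n}\le Ck_{a,n}$.

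**Corollary 1.** *Suppose Assumptions 1 and 2 and (4.3) hold, and $\tilde k_B\ge1$. Put $b_n=\min(k_{b,n},n)$. If*

$$\frac{b_nL(b_n)}{p\,\tilde k_B^2}\to0\quad\text{as }n\to\infty,\tag{4.4}$$

*then $\hat k_B/\tilde k_B\to1$ in probability.*

As $b_n<p$, condition (4.4) follows from $\tilde k_B\to\infty$ when $r>2$, and from $\log(2b_n)=o(\tilde k_B)$ when $r=2$. The hypotheses of QC imply the latter. Their Theorem 1 is thus a special case, and it holds over the full search range without $n=O(p)$ or $n=O(p^{1/3})$. Since (3.2) gives $D(k_B)\le C$, we also have $\hat k_B/k_B\to1$ in probability when $\tilde k_B\to\infty$.

Taking $\eta=c$ and $\eta=cd/\tilde k_B$ in Theorem 1 gives rates.

**Corollary 2.** *Let Assumption 1 hold. In case (i) of Proposition 1, $P(|\hat k_B-\tilde k_B|\ge2)\le Cp^{-r/2}+C\varepsilon_n$. In case (ii), for $2\le d\le\tilde k_B$,*

$$P(|\hat k_B-\tilde k_B|\ge d)\le C\Big\{\frac{\tilde k_B^2L(d)}{pd^3}\Big\}^{r/2}+C\varepsilon_n.$$

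Theorem 2 of QC adds a local condition to the hypotheses of their Theorem 1. For some $\gamma\ge1$, an integer τ and small δ, it gives $D(k)\ge cn^{1-\gamma}|I_k|$ when $k\in[k_{a,n},k_{b,n}]$ and $\tau<|I_k|<\delta\tilde k_B$. They conclude that $P(|\hat k_B-\tilde k_B|>\tau)=o(n^{2\gamma-1}/p)$.

**Corollary 3.** *Under the hypotheses of Theorem 2 of QC, and for any $\mathcal K\subset[0,n]$ containing $\tilde k_B$, $P(|\hat k_B-\tilde k_B|>\tau)=O(n^{2\gamma-2}/p)$.*

## 5 Local Minimax Optimality

For an integer $d\ge1$, the difficulty of locating the band width to within d at a given Σ is measured by

$$\Psi(d)=\min_{k:\,|k-\tilde k_B|\ge d}\frac{p\,D(k)^2}{|k-\tilde k_B|},$$

with $\min\emptyset=\infty$. Let $\mathcal N(\Sigma,b)$ consist of the covariance matrices $\Sigma^\circ$ that have the same diagonal as Σ and satisfy $\|\Sigma^\circ-\Sigma\|_F\le b/\sqrt n$.

**Theorem 2.** *Let Σ satisfy Assumption 2 and $\tilde k_B\le p/2$.*

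*(i) Suppose $\lambda_{\min}(\Sigma)\ge\nu^{-1}$, $\Psi(d)\le t^2$ for some $t>0$, and $\min(n,p)\ge(68\nu^4t)^2$. For Gaussian data and every estimator $\check k$,*

$$\sup_{\Sigma^\circ\in\mathcal N(\Sigma,34\nu^3t)}P_{\Sigma^\circ}\big\{|\check k-\tilde k_B(\Sigma^\circ)|>d/4\big\}\ge\tfrac14\exp(-578\nu^8t^2).$$

*(ii) Suppose the function ρ of Σ is nonincreasing. For every $b\ge0$ and all distributions satisfying Assumption 1,*

$$\sup_{\Sigma^\circ\in\mathcal N(\Sigma,b)}P_{\Sigma^\circ}\big\{|\hat k_B-\tilde k_B(\Sigma^\circ)|\ge2d-1\big\}\le C_b\Big[\frac{L(d)}{\min\{\Psi(d),pd\}}\Big]^{r/2}+C_b\varepsilon_n.$$

Consider well-conditioned matrices with nonincreasing ρ, and let $n,p\to\infty$ and $r>2$. If $\Psi(d)\to\infty$, the QC selector has error below $2d-1$ with probability tending to one, uniformly near Σ. If $\Psi(d)$ stays bounded, no estimator achieves error $d/4$ in this sense. For $d=1$ the two windows coincide. Thus locally uniform exact recovery is possible if and only if $\Psi(1)\to\infty$, and this equivalence needs only $r=2$.

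Under polynomial decay, Proposition 1 gives $\Psi(d)\asymp pd^3/\tilde k_B^2$ for $2\le d\le\tilde k_B$. Together with Corollary 2, this has three consequences as $\tilde k_B\to\infty$.

- If $p/\tilde k_B^2\to\infty$, the error is at most one with probability tending to one.
- If $p=O(\tilde k_B^2)$, no estimator achieves any fixed window locally uniformly with probability tending to one.
- If $p/\tilde k_B^2\to0$ and $r>2$, the optimal error has order $(\tilde k_B^2/p)^{1/3}$. Equivalently, $\hat k_B/\tilde k_B-1=O_p\{(p\tilde k_B)^{-1/3}\}$, and this rate cannot be improved.

## 6 Limiting Distribution

In the last regime we can identify the constant and the limit for stationary covariances.

**Assumption 3.** *$\sigma_{ll'}=\sigma_{l-l'}$ for a fixed even, positive and summable sequence with $\sigma_0=1$. The sequence is nonincreasing on $q\ge0$, and $q(1-\sigma_{q+1}^2/\sigma_q^2)\to\beta\in(0,\infty)$. Moreover, $\sum_h|\gamma_h|_1^4=O(p)$.*

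The first part allows $\sigma_q\propto q^{-\beta/2}$ with $\beta>2$. The last part holds for linear processes with absolutely summable coefficients. Define

$$\omega^2=4\Big(\sum_{q\in\mathbb Z}\sigma_q\Big)^2+2\Big(\sum_{q\in\mathbb Z}\sigma_q^2\Big)^2,\qquad a_n=\Big\{\frac{4\omega^2\tilde k_B^2}{\beta^2(p-\tilde k_B)}\Big\}^{1/3}.$$

**Theorem 3.** *Let Assumption 1 hold with $r>2$, and let Assumption 3 hold. If $\tilde k_B\le p/2$ and $\tilde k_B^2/p\to\infty$, then*

$$\frac{\hat k_B-\tilde k_B}{a_n}\xrightarrow{d}\operatorname*{argmin}_{t\in\mathbb R}\{t^2+\mathbb B(t)\},$$

*where $\mathbb B$ is a standard two-sided Brownian motion.*

The limit is Chernoff's distribution. The scale $a_n$ does not involve the kurtosis of the innovations.

## 7 Extension to the Exact Risk Minimizer

QC target $\tilde k_B$ because the kurtosis term in (3.1) involves Γ and the $\Delta_h$. However, $\kappa(q)$ is a sum of fourth cumulants of $X_1$ and can be estimated directly. Let $\hat f(q)$ be the average of $\sum_lY_{ij,l}^2Y_{ij,l+q}^2$ over $i\ne j$, and put

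$$\hat\kappa(q)=2\{\hat f(q)-\hat g(q)-2\hat H(q)\}.$$

Substitute $\hat H$, $\hat g$ and $\hat\kappa$ in $M_n^*$, and let $\hat k_B^*$ minimize the result. Write $D^*(k)=n\{M_n^*(k)-M_n^*(k_B)\}$.

**Theorem 4.** *Under Assumptions 1 and 2 with $r\ge4$, for all $d\ge1$ and $0<\eta\le1$,*

$$P\big\{D^*(\hat k_B^*)\ge\eta\max(|\hat k_B^*-k_B|,d)\big\}\le\frac C{pd\eta^2}+\frac{C\log^2(np)}{np}.$$

The correction matters at the accuracy studied here. The Appendix gives an example in which $\hat k_B$ misses $k_B$ by order $\tilde k_B^{1/2}$, while $P(\hat k_B^*=k_B)\to1$.

## 8 Discussion

Three limitations remain. First, with exactly four moments the upper bound contains the factor $L(d)$, and we do not know whether it is necessary. Second, Theorem 1 and the lower bound need no monotonicity, but we have matched them only for nonincreasing ρ. Third, the neighborhoods in Theorem 2 impose no smoothness across lags, so the lower bound does not exclude faster rates in a smooth or parametric model for ρ.

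## Appendix

The statistics are location invariant, so we take $\mu=0$. Moment bounds are proved for finite m and use only $\|\Sigma\|\le\nu$ and Assumption 1. They pass to $m=\infty$ because the truncated series for $X_{il}$ converge in $L^{2r}$.

**Proof of Lemma 1.** Since $g(q)\le\nu^2p$, (3.3) gives

$$nH(I_k)/p\le\nu^2|I_k|+D(k)/2,\tag{A.1}$$

which proves (i). The band of width k has at least $p(k+1)$ entries, so $nM_n(k)\ge k/\nu^2$. Also $nM_n(\tilde k_B)\le nM_n(0)\le2\nu^2n$. These prove (ii). For (iii), the average of $p-q$ over $(a,b]$ is at least $(p-a)/2\ge p/8$.

Optimality of $\tilde k_B$ implies

$$n\rho(\tilde k_B)\ge1\ge n\rho(\tilde k_B+1),\tag{A.2}$$

each inequality holding when its lag lies in $[1,p-1]$. For nonincreasing ρ it follows that

$$D(k)=\frac2p\sum_{q\in I_k}g(q)\,|1-n\rho(q)|,\tag{A.3}$$

and that $|1-n\rho(q)|$ is nondecreasing as q moves outward through $I_k$. Thus $D(k)/g(I_k)\ge D(j)/g(I_j)$. Now (iii) and $g(I_j)\le\nu^2p|I_j|$ give (iv). □

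**Proof of Proposition 1.** Let $e=|I_k|\ge2$, and number the lags in $I_k$ as $i=1,\dots,e$, moving outward. Those with $i>\lceil e/2\rceil$ form an interval of at least $e/3$ lags to which Lemma 1(iii) applies. On this interval $i-1\ge e/2$.

By (A.2), on these lags $|1-n\rho(q)|$ is at least $1-\theta^{-1}$ in case (i). In case (ii) it is at least $(i-1)/(\tilde k_B+i)\ge c\min(1,e/\tilde k_B)$. The lower bounds follow from (A.3). For the upper bound, use $1-n\rho(q)\le1-(\tilde k_B/q)^\beta\le\beta d/\tilde k_B$ for $\tilde k_B<q\le\tilde k_B+d$. □

The next lemma reduces moment bounds to Gaussian variances. Its proof is the standard induction for polynomial chaos; compare Mossel, O'Donnell and Oleszkiewicz (2010).

**Lemma A1.** *Let F be a polynomial of total degree at most four and of degree at most two in each variable. Let Z have independent coordinates satisfying the moment conditions of Assumption 1, and let G be standard Gaussian. Then $\|F(Z)-\mathrm EF(Z)\|_r^2\le C\operatorname{Var}F(G)$.*

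*Proof.* Expand $F(z)=\sum_\alpha c_\alpha\prod_ae_{\alpha_a}(z_a)$, where $e_0=1$, $e_1(z)=z$ and $e_2(z)=(z^2-1)/\sqrt2$. Then $\mathrm EF(Z)=c_0$ and $\operatorname{Var}F(G)=\sum_{\alpha\ne0}c_\alpha^2$. It suffices to show that $\|F(Z)\|_r^2\le C_s\sum_\alpha c_\alpha^2$ whenever each term involves at most s variables.

This is clear for $s=0$. For the inductive step, group the terms by their last variable:

$$F(Z)-c_0=\sum_a\{e_1(Z_a)F_{a,1}+e_2(Z_a)F_{a,2}\}.$$

Here $F_{a,1}$ and $F_{a,2}$ depend on earlier variables only, and their terms involve at most $s-1$ variables. The summands $d_a$ are martingale differences, so the Burkholder and Minkowski inequalities give $\|\sum_ad_a\|_r^2\le C\sum_a\|d_a\|_r^2$. By independence, $\|d_a\|_r^2\le C(\|F_{a,1}\|_r^2+\|F_{a,2}\|_r^2)$. The inductive hypothesis completes the proof. □

For Gaussian data, $\operatorname{Var}(X_1'AX_1)\le2\nu^2\|A\|_F^2$. Hence, under Assumption 1,

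$$\|\operatorname{Var}(w)\|\le C\quad\text{for every vector }w\text{ of distinct products }X_{1l}X_{1l'},\ l\le l'.\tag{A.4}$$

**Lemma A2.** *For every set I of positive lags and every q,*

$$\|\hat H(I)-H(I)\|_r^2\le C\{H(I)/n+p|I|/n^2\},\qquad\|\hat g(q)-g(q)\|_r^2\le Cp/n.$$

*Proof.* The sample indices in (4.1) are distinct, so Lemma A1 applies. It remains to bound the variances for Gaussian data.

Let $w(y)=(y_ly_{l+q})_{q\in I,\,l\le p-q}$. The vector $w(Y_{12})$ has dimension at most $p|I|$, a mean s with $|s|^2=H(I)$, and a covariance Λ with $\|\Lambda\|\le C$. The kernel $w(Y_{12})'w(Y_{34})$ has variance $2s'\Lambda s+\operatorname{tr}\Lambda^2$. Its conditional mean given one observation has variance at most $s'\Lambda s$. Hoeffding's variance formula therefore gives

$$\operatorname{Var}\hat H(I)\le C\big(s'\Lambda s/n+\operatorname{tr}\Lambda^2/n^2\big),$$

which proves the first bound.

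The kernel of $\hat g(q)$ is the inner product of two independent vectors of dimension at most p. Their covariances are bounded by (A.4), and their means have squared length at most $\nu^2p$. The kernel thus has variance at most $Cp$, which proves the second bound. □

We use the following maximal inequality of Móricz (1976). Let $V_1,\dots,V_J$ be arbitrary random variables, and let $w_i\ge0$ satisfy $\|\sum_{i\in I}V_i\|_r^2\le\sum_{i\in I}w_i$ for every interval I. Then

$$\Big\|\max_{j\le J}\Big|\sum_{i\le j}V_i\Big|\Big\|_r^2\le C\,L(J)\sum_{i\le J}w_i.\tag{A.5}$$

**Proof of Theorem 1.** Let $\xi(k)=n\{\hat M_n(k)-\hat M_n(\tilde k_B)\}-D(k)$. By the definition of $\hat k_B$, $|\xi(\hat k_B)|\ge D(\hat k_B)$. We first show that, for $x,y\ge1$,

$$\Big\|\max_{u(k)\le x,\ |I_k|\le y}|\xi(k)|\Big\|_r^2\le C\Big\{\frac{xL(x)}p+\frac{y^2}{np}\Big\}.\tag{A.6}$$

On each side of $\tilde k_B$, u increases with $|I_k|$. The admissible k on that side therefore form an interval involving at most $\min(x,y)$ lags. Up to sign, $\xi(k)$ is the sum over $q\in I_k$ of

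$$\frac{2n}p\{\hat H(q)-H(q)\}-\frac2p\{\hat g(q)-g(q)\}.$$

By Lemma A2, the first terms satisfy the hypothesis of (A.5) with $w_q=C\{1+nH(q)/p\}/p$, and these weights sum to at most $Cx/p$. The sum of the absolute values of the second terms has $L^r$ norm at most $Cy/\sqrt{np}$. This proves (A.6).

Put $K=4\nu^4$. Consider first those k with $|I_k|\le Kn$ and $D(k)\ge\eta\max(|I_k|,d)$. Lemma 1(i) gives $D(k)\ge c\eta\max\{u(k),d\}$. Divide these k into the shells

$$2^ad\le\max\{u(k),d\}<2^{a+1}d,\qquad a=0,1,\dots$$

Apply (A.6) with $x=2^{a+1}d$ and $y=\min(x,Kn)$, noting that $y^2/n\le Kx$. By Markov's inequality, the probability that $\hat k_B$ is such a k is at most

$$C\sum_{a\ge0}\Big\{\frac{L(2^{a+1}d)}{p\,2^ad\,\eta^2}\Big\}^{r/2}\le C\Big\{\frac{L(d)}{pd\eta^2}\Big\}^{r/2},$$

because $L(2^{a+1}d)\le(a+2)^2L(d)$. This finishes the proof if $\mathcal K\subset[0,n]$.

If $|I_k|>Kn$, Lemma 1(ii) gives $k>\tilde k_B$ and $D(k)\ge c|I_k|$. Also $u(k)\le|I_k|+n\nu^2\le2|I_k|$. By (A.6), for $x\ge Kn$,

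$$P(x<|\hat k_B-\tilde k_B|\le2x)\le C\Big\{\frac{L(4x)}{px}+\frac1{np}\Big\}^{r/2}.$$

Summing over the at most $\log_2p$ values $x=2^aKn<p$ gives at most $C\varepsilon_n$. □

**Proof of Corollary 1.** Take $d=4\nu^4b_n$. By (A.2), $\tilde k_B\le k_{b,n}$, so Lemma 1(ii) gives $\tilde k_B\le d$.

We claim that $D(k)\ge k/(16\nu^2)$ for $k\ge d$. If $b_n=n$, this follows from Lemma 1(ii). Otherwise, $nH(q)\le g(q)/2$ for $q>b_n$, so $D(k)\ge g((b_n,k])/p$, and Lemma 1(iii) applies.

Set $\eta=\min\{c_\delta,1/(16\nu^2)\}\tilde k_B/d$. By the claim and (4.3), $D(k)\ge\eta\max(|I_k|,d)$ whenever $|I_k|>\delta\tilde k_B$. The bound (4.2) then tends to zero by (4.4). □

**Proof of Corollary 3.** For $k\in[k_{a,n},k_{b,n}]$ with $|I_k|>\tau$, the local condition, (4.3) and $k_{b,n}\le C\tilde k_B$ give $D(k)\ge cn^{1-\gamma}|I_k|$.

We have $n\rho(q)\ge2$ for $q\le k_{a,n}$ and $n\rho(q)\le1/2$ for $q>k_{b,n}$. Since $k_{b,n}=o(p)$, Lemma 1(iii) shows that, outside $[k_{a,n},k_{b,n}]$, D exceeds its value at the nearer endpoint by at least c times the distance to that endpoint. After decreasing c, we obtain $D(k)\ge cn^{1-\gamma}|I_k|$ for all k with $|I_k|>\tau$. Apply Theorem 1 with $r=2$, $d=\tau+1$ and $\eta=cn^{1-\gamma}$. □

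**Proof of Theorem 2.** Quantities belonging to $\Sigma^\circ$ carry the superscript $\circ$, except that $D^\circ(k)=n\{M_n^\circ(k)-M_n^\circ(\tilde k_B)\}$ is centered at the band width of Σ. Note that $g^\circ=g$.

(i) Choose k with $e=|I_k|\ge d$ and $D(k)\le t\sqrt{e/p}$. Put $\delta=17\nu^2t/\sqrt{pe}\le1/4$. Form $\Sigma^\circ$ by multiplying all entries with lag in $I_k$ by $(1\pm\delta)^{1/2}$, where the sign is that of $k-\tilde k_B$. By (A.1), $nH(I_k)\le2\nu^2pe$, so

$$n\|\Sigma^\circ-\Sigma\|_F^2\le2\delta^2nH(I_k)\le(34\nu^3t)^2.$$

The eigenvalues $\lambda_i$ of $\Sigma^{-1/2}(\Sigma^\circ-\Sigma)\Sigma^{-1/2}$ satisfy $\sum_i\lambda_i^2\le(34\nu^4t)^2/n\le1/4$. Hence $\Sigma^\circ$ is positive definite, and the Kullback–Leibler divergence between the two samples is

$$\mathrm{KL}=\frac n2\sum_i\{\lambda_i-\log(1+\lambda_i)\}\le\frac n2\sum_i\lambda_i^2\le578\nu^8t^2.$$

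For j between $\tilde k_B$ and k, (3.3) gives $D^\circ(j)=(1\pm\delta)D(j)-2\delta g(I_j)/p$. If also $|I_j|\le e/2$, Lemma 1(iii) gives $g(I_k\setminus I_j)\ge pe/(16\nu^2)$. Therefore

$$D^\circ(k)-D^\circ(j)\le2t\sqrt{e/p}-\frac{\delta e}{8\nu^2}<0.$$

Taking $j=\tilde k_B$ shows that $D^\circ(k)<0$, whereas $D^\circ=D\ge0$ on the other side of $\tilde k_B$. Thus $|\tilde k_B^\circ-\tilde k_B|>d/2$, and no estimate can be within $d/4$ of both band widths. The conclusion follows from the inequality $P(A)+Q(A^c)\ge e^{-\mathrm{KL}}/2$, valid for every event A (Tsybakov, 2009, Lemma 2.6).

(ii) Put $J=\min\{\Psi(d),pd\}$ and $\eta=\sqrt{J/(pd)}$. We may assume that J exceeds a large constant depending on b, since the bound is otherwise trivial.

Let $|I_k|\ge d$. Comparing k with the band width at distance d on the same side, Lemma 1(iv) gives $D(k)\ge c\eta|I_k|$. Lemma 1(i) then gives

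$$D(k)\ge c\eta\,u(k)\ge c\sqrt{Ju(k)/p}.$$

The triangle inequality gives $|\sqrt{nH^\circ(I_k)}-\sqrt{nH(I_k)}|\le b$, so

$$|D^\circ(k)-D(k)|\le\frac2p\big\{2b\sqrt{pu(k)}+b^2\big\}\le C_b\sqrt{u(k)/p}\le D(k)/2.$$

Consequently $|\tilde k_B^\circ-\tilde k_B|\le d-1$. If $|k-\tilde k_B^\circ|\ge2d-1$, then $|I_k|\ge d$ and $|k-\tilde k_B^\circ|\le2|I_k|$. Hence

$$n\{M_n^\circ(k)-M_n^\circ(\tilde k_B^\circ)\}\ge D^\circ(k)\ge c\eta|k-\tilde k_B^\circ|.$$

Now apply Theorem 1 to $\Sigma^\circ$, which satisfies Assumption 2 with $\nu+b$. □

**Proof of Theorem 3.** We may take $2<r\le4$. Summability implies Assumption 2. Put $N=p-\tilde k_B$ and

$$\lambda_n=\frac{\beta Na_n^2}{p\tilde k_B}=\frac{2\omega\sqrt{Na_n}}p.$$

We have $a_n\to\infty$ and $a_n\le C\tilde k_B^{1/3}$. Thus $a_n=o(\tilde k_B)$, and $a_n=o(n)$ by Lemma 1(ii).

*Step 1: drift and tightness.* By (A.2) and Assumption 3, uniformly for $|q-\tilde k_B|=O(a_n)$,

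$$1-n\sigma_q^2=\beta(q-\tilde k_B)/\tilde k_B+o(a_n/\tilde k_B).\tag{A.7}$$

With $t=(k-\tilde k_B)/a_n$, it follows that $D(k)/\lambda_n=t^2+o(1)$ uniformly for bounded t.

For fixed $t_0\ge1$, Lemma 1(iv) allows us to apply Theorem 1 with $d=\lceil t_0a_n\rceil$ and $\eta=cd/\tilde k_B$. This gives $\limsup_nP(|\hat k_B-\tilde k_B|\ge t_0a_n)\le Ct_0^{-3}$, so the rescaled minimizer is tight.

By Lemma A2, the contribution of $\hat g$ to $\xi(k)/\lambda_n$ is $O_p(\sqrt{a_n/n})$, uniformly for bounded t. Let $\mathbb B_n(t)$ be the contribution of $\hat H$, interpolated linearly. Lemma A2 and (A.7) give $\|\mathbb B_n(t)-\mathbb B_n(t')\|_r^2\le C|t-t'|$ on compact intervals. As $r>2$, Kolmogorov's criterion shows that $\mathbb B_n$ is tight there.

To prove that $\mathbb B_n$ converges to $\mathbb B$, it now suffices to show that

$$\frac n{\sqrt{Na_n}}\sum_qc_q\{\hat H(q)-H(q)\}\xrightarrow{d}\mathrm N\Big(0,\ \omega^2\!\int\phi^2\Big),\tag{A.8}$$

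where $c_q=\phi\{(q-\tilde k_B)/a_n\}$ and φ is any step function with compact support.

*Step 2: reduction to a martingale.* Index vectors by the $O(pa_n)$ pairs $(l,q)$ with $c_q\ne0$ and $l\le p-q$. Put

$$s=(\sigma_q),\qquad W_i=(X_{il}X_{i,l+q}-\sigma_q),\qquad A=\operatorname{diag}(c_q),\qquad\Lambda=\operatorname{Var}(W_1).$$

Then $|s|^2\le Cpa_n/n$ and $\|\Lambda\|\le C$.

Expanding (4.1) gives $\sum_qc_q\hat H(q)=F_1-2F_2+F_3$. These are U-statistics with the respective kernels

$$(s+W_1)'A(s+W_2),\qquad\sum_{l,q}c_qX_{1l}X_{2,l+q}(\sigma_q+W_{3,lq}),\qquad\sum_{l,q}c_qX_{1l}X_{2,l+q}X_{3l}X_{4,l+q}.$$

The second is a sum of completely degenerate kernels of orders two and three. The third is completely degenerate of order four. Using $\mathrm E(X_1'RX_2)^2\le\nu^2\|R\|_F^2$ conditionally on the other observations, we obtain

$$n^2\mathrm E(F_2^2+F_3^2)\le C(|s|^2+pa_n/n)=o(pa_n).$$

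With $T_i=\sum_{j<i}W_j$, the remaining term is a martingale:

$$n(F_1-\mathrm EF_1)=\sum_{i=1}^n\zeta_i,\qquad\zeta_i=2W_i'A\{s+T_i/(n-1)\}.$$

Its variance is

$$4n\,s'A\Lambda As+\frac{2n}{n-1}\operatorname{tr}\{(A\Lambda)^2\}.\tag{A.9}$$

*Step 3: the variance.* For two indices $(l,q)$ and $(l',q')$, set $x=l'-l$ and $y=x+q'-q$. Then $\Lambda=\Lambda_1+\Lambda_2+\Lambda_3$, where $\Lambda_1$ has entries $\sigma_x\sigma_y$, $\Lambda_2$ has entries $\sigma_{x+q'}\sigma_{x-q}$, and

$$\Lambda_3=\sum_h\Delta_hw_hw_h',\qquad w_h=(\Gamma_{lh}\Gamma_{l+q,h}).$$

By summability, $\Lambda_1$ and $\Lambda_2$ have bounded row sums. In a row of $\Lambda_2$, each ordered pair of subscripts occurs at most once, and the two subscripts differ by $q+q'\ge\tilde k_B$. Hence $\|\Lambda_2\|\le C\sum_{|j|\ge\tilde k_B/2}\sigma_j\to0$.

By (3.2), the trace norm of $\Lambda_3$ is at most $Cp$. Since $n\sigma_q^2\le C$ on the index set, we also have $n|s'A\Lambda_3As|\le C\sum_h|\gamma_h|_1^4=O(p)$. Replacing Λ by $\Lambda_1$ therefore changes (A.9) by $o(pa_n)$.

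For fixed x and y, sum $c_qc_{q'}$ over all pairs of indices with these differences and divide by $Na_n$. The result tends to $\int\phi^2$ and is bounded uniformly in x and y. By (A.7), $n\sigma_q\sigma_{q'}\to1$ uniformly. Dominated convergence shows that (A.9) divided by $Na_n$ tends to

$$\sum_{x,y}(4\sigma_x\sigma_y+2\sigma_x^2\sigma_y^2)\int\phi^2=\omega^2\int\phi^2.$$

*Step 4: normality.* We verify the two hypotheses of the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1): a Lyapunov condition and convergence in probability of the summed conditional variances.

Lemma A1 gives $\|\zeta_i\|_r^2\le Cpa_n/n$. Hence $\sum_i\mathrm E|\zeta_i|^r/(pa_n)^{r/2}\le Cn^{1-r/2}\to0$.

Put $Q=A\Lambda A$. The conditional variance of $\zeta_i/2$, minus its mean, equals

$$\frac{2s'QT_i}{n-1}+\frac1{(n-1)^2}\sum_{\substack{j,j'<i\\ j\ne j'}}W_j'QW_{j'}+\frac1{(n-1)^2}\sum_{j<i}(W_j'QW_j-\mathrm EW_j'QW_j).$$

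The first two terms have $L^2$ norm at most $C\sqrt{pa_n}/n$. For the third, $\|W_j'QW_j\|_{r/2}\le C\sum_{l,q}\|W_{j,lq}\|_r^2\le Cpa_n$. The von Bahr–Esseen inequality states that $\mathrm E|\sum V_j|^\alpha\le2\sum\mathrm E|V_j|^\alpha$ for independent centered $V_j$ and $1\le\alpha\le2$. It bounds the $L^{r/2}$ norm of the third term by $Cpa_nn^{2/r-2}$. All three bounds are $o(pa_n/n)$ uniformly in i. This proves (A.8).

The rescaled criterion thus converges weakly to $t^2+\mathbb B(t)$, uniformly on compact intervals, and its minimizer is tight. The limit is continuous and almost surely has a unique minimizer. The argmin theorem (Kim and Pollard, 1990, Lemma 2.6 and Theorem 2.7) gives the result. □

**Proof of Theorem 4.** Write $Y=Y_{12}=\Gamma Z$, where Z has independent standardized coordinates with bounded eighth moments and fourth cumulants $\Delta_h/2$. For $F(y)=\sum_ly_l^2y_{l+q}^2$, we have $\mathrm EF(Y)=g(q)+2H(q)+\kappa(q)/2$. Thus $\hat\kappa(q)$ is unbiased.

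We next show that $\operatorname{Var}F(Y)\le Cp$. Let $Y^{(h)}=Y-\gamma_hZ_h$ and expand

$$F(Y)-F(Y^{(h)})=Z_h\gamma_h'\nabla F(Y^{(h)})+R_h.$$

For each l, $R_h$ contains a bounded number of monomials. Each has a coefficient bounded by $C(\Gamma_{lh}^2+\Gamma_{l+q,h}^2)$ and at most four random factors, all with bounded $L^8$ norm. Hence $\|R_h\|_2\le C|\gamma_h|^2$. The same argument bounds $\|\gamma_h'\{\nabla F(Y)-\nabla F(Y^{(h)})\}\|_2$ by $C|\gamma_h|^2$. Since $Z_h$ is independent of $Y^{(h)}$, the Efron–Stein inequality and (3.2) give

$$\operatorname{Var}F(Y)\le\sum_h\mathrm E\{F(Y)-F(Y^{(h)})\}^2\le C\,\mathrm E|\Gamma'\nabla F(Y)|^2+C\sum_h|\gamma_h|^4\le Cp.$$

It follows that $\operatorname{Var}\hat f(q)\le Cp/n$.

Now $M_n^*$ is $M_n$ with $g(q)$ replaced by $v(q)=g(q)+(1-n^{-1})\kappa(q)$ for $q\ge1$. By Lemma A2 and the last bound, the estimator of $v(q)$ is unbiased with variance at most $Cp/n$. By (3.2), $|v(q)|\le Cp$, and Lemma 1(i) and (ii) hold for $D^*$ and $k_B$ with other constants.

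Consequently (A.6) holds in $L^2$ for the corrected criterion. It holds with $L\equiv1$, because the maximum involving $\hat H$ is controlled in $L^r$ with $r>2$. The shell argument of Theorem 1, with second moments and a larger K, completes the proof. □

**Example for Section 7.** Let Σ have eigenvalues in $[\nu^{-1},\nu]$ and $\rho(q)=\rho_0q^{-\beta}$, with $\tilde k_B\to\infty$ and $\tilde k_B=o(p)$. Put $q_0=\tilde k_B+\lfloor c_0\tilde k_B^{1/2}\rfloor$. Choose at least $p/3$ disjoint pairs $(l,l+q_0)$, and let the orthogonal matrix O rotate each pair by 45 degrees. Take $X_1=G+\nu^{-1/2}OZ$, where $G\sim\mathrm N(0,\Sigma-\nu^{-1}I)$ and Z is an independent vector of random signs.

Then $\kappa(q_0)\le-p/(3\nu^2)$, and κ vanishes at all other positive lags. Proposition 1 gives $D(q_0)\le Cc_0^2$. For small $c_0$, it follows that $k_B=q_0$ and $D^*(k)\ge c+D(k)$ for $k<q_0$. For $q>q_0$ we have $1-n\rho(q)\ge c\tilde k_B^{-1/2}$. With Proposition 1 and Lemma 1(iii), these bounds give $D^*(k)\ge c\tilde k_B^{-1/2}|k-k_B|$ for all k.

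Theorem 4 with $d=1$ now yields $P(\hat k_B^*\ne k_B)\le C\tilde k_B/p+o(1)\to0$. In contrast, Corollary 2 gives $\hat k_B-\tilde k_B=O_p(\tilde k_B^{1/3})$, so $(k_B-\hat k_B)/\tilde k_B^{1/2}\to c_0$ in probability. □
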